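# A short proof of the error bounds for regularized least square regression with dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the capacity independent error bounds of Sun and Wu for regularized least square regression with α-mixing and ϕ-mixing samples. It covers the full range of parameters and gives explicit constants. The sample error is read off from one scalar identity, with no perturbation of operators. A Gaussian sign argument then reduces all probabilistic estimates to covariances of bounded real random variables, so no covariance inequality in Hilbert space is needed.

**Keywords** Regularized least square regression · Strong mixing condition · Capacity independent error bounds · Elementary proof

**Mathematics Subject Classifications** 68T05 · 62G08

## 1 Introduction

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times[-M,M]$. The task of least square regression is to recover $f_\rho(x)=\mathbb E(y|x)$ from samples $z_i=(x_i,y_i)$, $i=1,\dots,m$, each with distribution $\rho$. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and a parameter $\gamma>0$, the regularized estimator is

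$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Sun and Wu [15] bounded its error for mixing samples by extending the integral operator technique of Smale and Zhou [11]. They sharpened the analysis in [14] by means of square roots of positive operators. The technique has since been applied to unbounded outputs [3], to capacity dependent bounds [16], and to other notions of dependence [2, 7]. For independent samples there are elementary alternatives [8, 17], but these rest on exchangeability, which mixing sequences generally lack.

The purpose of this paper is to give an elementary proof of the two main theorems of [15]. Besides basic Hilbert space theory and integration, it uses only the spectral theorem, which is already needed to state the smoothness assumption. Section 2 states the results and compares the proof with earlier ones. The whole proof is in Sections 3 and 4. Section 5 derives learning rates.

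## 2 Main results

Let $\rho_X$ be the marginal of $\rho$ on $X$, and write $\|\cdot\|_{\rho_X}$ for the norm of $L^2_{\rho_X}$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. For $f\in\mathcal H_K$ we have $f(x)=\langle f,K_x\rangle_K$, and so $\|f\|_\infty\le\kappa\|f\|_K$. The operator

$$L_Kf(x)=\int_XK(x,t)f(t)\,d\rho_X(t)$$

on $L^2_{\rho_X}$ is self-adjoint with spectrum in $[0,\kappa^2]$. Throughout, we assume that $L_K^{-r}f_\rho\in L^2_{\rho_X}$ for some $0<r\le1$, and we set

$$R=\|L_K^{-r}f_\rho\|_{\rho_X},\qquad C_0=M+(\kappa+\kappa^{2r})R .$$

**Definition 2.1** Let $G$ range over $\sigma(z_1,\dots,z_k)$, let $H$ range over $\sigma(z_{k+i},z_{k+i+1},\dots)$, and let $k$ range over the positive integers. The mixing coefficients at lag $i\geq1$ are

$$\alpha_i=\sup|\mathbb P(G\cap H)-\mathbb P(G)\mathbb P(H)|,\qquad \phi_i=\sup_{\mathbb P(H)>0}|\mathbb P(G|H)-\mathbb P(G)|.$$

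For $0<\theta\le1$ we write

$$A_\theta=1+\sum_{i=1}^{m-1}\alpha_i^\theta,\qquad \Phi=1+\sum_{i=1}^{m-1}\phi_i^{1/2}.$$

The next two statements are Theorems 2.2 and 2.3 of [15], with explicit constants. They hold for every sequence whose terms have distribution $\rho$, and in particular for strictly stationary mixing sequences.

**Theorem 2.2** *Let $0<\delta\le\infty$ and $\theta=\delta/(2+\delta)$, with $\theta=1$ if $\delta=\infty$. For $0<\eta<1$, with probability at least $1-\eta$,*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\gamma^rR+\frac{C_1}{\eta}\Big(\frac1{\sqrt{m\gamma}}+\frac{\sqrt{A_1}}{m\gamma^{3/2}}\Big)\big(1+\gamma^{(r-\frac12)\theta}\big)\sqrt{A_\theta},$$

*where $C_1=4\kappa(1+2\kappa^2)C_0$.*

**Theorem 2.3** *For $0<\eta<1$, with probability at least $1-\eta$,*

$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\gamma^rR+\frac{C_2}{\eta}\Big(\frac1{\sqrt{m\gamma}}+\frac{\sqrt\Phi}{m\gamma^{3/2}}\Big)\sqrt\Phi,$$

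*where $C_2=4\kappa(1+2\kappa^2)M$.*

The proof passes through a stronger estimate, which gives the following rates.

**Corollary 2.4** *Suppose that $\sum_{i\ge1}\alpha_i^{\min(2r,1)}<\infty$. Take $\gamma=m^{-\tau}$, where $\tau=\frac3{4(1+r)}$ if $r<\frac12$ and $\tau=\frac1{1+2r}$ if $r\ge\frac12$. Then*

$$\mathbb E\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O(m^{-r\tau}).$$

For $r<\frac12$ the exponent exceeds the exponent $2r/(3+2r)$ of [15]. That improvement is due to [14]. Here it requires no additional tool.

We keep the usual splitting into sample error and approximation error, and we measure the sampling fluctuation by the same two random quantities as [15]. The simplification lies in three places.

1. *No empirical operator is inverted or perturbed.* The earlier proofs represent $f_{\mathbf z,\gamma}$ through the sampling operator and change norms with the isometry $L_K^{1/2}$. They then compare two resolvents [15] or two operator square roots [14]. The scalar identity (4.1) replaces all these steps. Subtracting optimality conditions is a standard way to bound the $\mathcal H_K$ error, see [12, Chapter 5]. The observation used here is that the nonnegative term usually discarded in that argument yields the $L^2$ bound.

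2. *No vector-valued covariance inequality is used.* The proof in [15] quotes the inequality of Dehling and Philipp [4], which rests on Grothendieck's inequality (see also [13]). But only the variance of a sum is needed, and this is a positive quadratic form. The much easier "little" Grothendieck inequality therefore suffices. Lemma 3.1 is that inequality, with its classical Gaussian proof [5, 9, 10] written out in full.

3. *No moments of order $2+\delta$ appear.* The parameter $\delta$ enters only through a weighted geometric mean of two elementary bounds on the same covariance.

## 3 Preliminaries

All functions below are measurable, and functions on $X$ are also regarded as functions on $Z$. For a bounded $f:Z\to\mathbb R$ put

$$Pf=\int_Zf\,d\rho,\qquad P_mf=\frac1m\sum_{i=1}^mf(z_i),\qquad \nu(f)=P_mf-Pf.$$

For a bounded function $F\ge0$ on $Z$ let

$$V(F)=\sup_{|f|\le F}\mathbb E\,\nu(f)^2 .$$

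This is the largest variance of the sample mean of a real function dominated by $F$. Clearly $V(cF)=c^2V(F)$ for constants $c\geq0$.

**Lemma 3.1** *If countably many real functions $\xi_k$ on $Z$ satisfy $\sum_k\xi_k^2\le F^2$, then $\mathbb E\sum_k\nu(\xi_k)^2\le\frac\pi2V(F)$.*

*Proof* By monotone convergence we may assume that the family is finite, say $\xi=(\xi_1,\dots,\xi_n)$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of the samples, and put

$$f_g(z)=|\xi(z)|\operatorname{sgn}\langle g,\xi(z)\rangle,$$

where $|\cdot|$ is the Euclidean norm. The component of $g$ orthogonal to $\xi(z)$ is centered and independent of $\langle g,\xi(z)\rangle$, and $\mathbb E|g_1|=\sqrt{2/\pi}$. Hence $\mathbb E_g[g\,f_g(z)]=\sqrt{2/\pi}\,\xi(z)$ for every $z$. Integrating against $\nu$ gives $\mathbb E_g[g_k\nu(f_g)]=\sqrt{2/\pi}\,\nu(\xi_k)$. Since $g_1,\dots,g_n$ are orthonormal, Bessel's inequality yields

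$$\frac2\pi\sum_k\nu(\xi_k)^2\le\mathbb E_g\,\nu(f_g)^2 .$$

Take the expectation over the samples and use $|f_g|\le F$. □

Next we bound $V$. The two covariance estimates in the proof are classical [1, 6], and we include their derivations.

**Lemma 3.2** *If $F\le B$ and $PF^2\le\sigma^2$, then for $0<\theta\le1$,*

$$V(F)\le\frac8mB^{2\theta}\sigma^{2-2\theta}A_\theta\qquad\text{and}\qquad V(F)\le\frac4m\sigma^2\Phi .$$

*Proof* Let $|f|\le F$, $U_i=f(z_i)$ and $c_{ij}=\operatorname{Cov}(U_i,U_j)$. Then $\mathbb E\nu(f)^2=m^{-2}\sum_{i,j}c_{ij}$, and each lag $|i-j|$ occurs at most $2m$ times. With $\alpha_0=\phi_0=1$, it suffices to show for $i\le j$ that

$$|c_{ij}|\le4B^{2\theta}\sigma^{2-2\theta}\alpha_{j-i}^\theta\qquad\text{and}\qquad|c_{ij}|\le2\sigma^2\phi_{j-i}^{1/2}.$$

Since $U_i+B=\int_{-B}^B\mathbf 1_{\{U_i>s\}}\,ds$, we have

$$|c_{ij}|=\Big|\int_{-B}^B\!\int_{-B}^B\operatorname{Cov}\big(\mathbf 1_{\{U_i>s\}},\mathbf 1_{\{U_j>t\}}\big)\,ds\,dt\Big|\le4B^2\alpha_{j-i}.$$

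Also $|c_{ij}|\le\sigma^2$ by the Cauchy–Schwarz inequality. The geometric mean of these two bounds, with weights $\theta$ and $1-\theta$, gives the first estimate.

For the second we may assume that $f$ takes finitely many values, by rounding it toward zero on finer and finer grids. Put

$$d_{st}=\mathbb P(U_i=s,U_j=t)-\mathbb P(U_i=s)\mathbb P(U_j=t).$$

Then $\sum_t|d_{st}|\le2\mathbb P(U_i=s)$. Summing the positive and the negative terms separately gives $\sum_s|d_{st}|\le2\phi_{j-i}\mathbb P(U_j=t)$. Therefore

$$c_{ij}^2=\Big(\sum_{s,t}st\,d_{st}\Big)^2\le\sum_{s,t}s^2|d_{st}|\cdot\sum_{s,t}t^2|d_{st}|\le4\sigma^4\phi_{j-i}.\qquad\square$$

Finally we construct the usual noise-free approximation $f_\gamma$. Its properties are known from [11, 15].

**Lemma 3.3** *There is $f_\gamma\in\mathcal H_K$ such that, with $w(x,y)=y-f_\gamma(x)$,*

$$P(wh)=\gamma\langle f_\gamma,h\rangle_K\quad\text{for all }h\in\mathcal H_K,\tag{3.1}$$

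$$\|f_\gamma-f_\rho\|_{\rho_X}\le\gamma^rR,\tag{3.2}$$

$$Pw^2\le M^2,\qquad|w|\le M+\kappa\|f_\gamma\|_K\le C_0\max\big(1,\gamma^{r-\frac12}\big).\tag{3.3}$$

*Proof* Let $u=(L_K+\gamma I)^{-1}f_\rho$. By the Riesz representation theorem there is $f_\gamma\in\mathcal H_K$ with $\langle f_\gamma,h\rangle_K=\langle u,h\rangle_{\rho_X}$ for all $h\in\mathcal H_K$. Taking $h=K_x$ shows that $f_\gamma=L_Ku$. Thus $f_\rho-f_\gamma=\gamma u$, which gives (3.1) because $P(wh)=\langle f_\rho-f_\gamma,h\rangle_{\rho_X}$. In particular $P(wf_\gamma)\ge0$, so

$$Pw^2\le P(w+f_\gamma)^2=Py^2\le M^2.$$

Since $f_\rho-f_\gamma=\gamma u$ and $\|f_\gamma\|_K^2=\langle u,L_Ku\rangle_{\rho_X}$, the spectral theorem gives

$$\|f_\gamma-f_\rho\|_{\rho_X}\le R\sup_{0\le\lambda\le\kappa^2}\frac{\gamma\lambda^r}{\lambda+\gamma},\qquad\|f_\gamma\|_K\le R\sup_{0\le\lambda\le\kappa^2}\frac{\lambda^{r+1/2}}{\lambda+\gamma}.$$

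Now $\lambda^s\gamma^{1-s}\le\lambda+\gamma$ for $0<s\le1$. So the first supremum is at most $\gamma^r$, and the second is at most $\gamma^{r-1/2}$ when $r\le\frac12$. When $r>\frac12$, the second is at most $\kappa^{2r-1}$. This proves (3.2) and (3.3). □

## 4 Error bounds

Both theorems follow from one estimate, in which the dependence between the samples enters only through $V$.

**Proposition 4.1** *We have*

$$\mathbb E\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le\kappa\sqrt{\frac{2V(|w|)}\gamma}\,\Big(1+\frac{\kappa^2\sqrt{2V(1)}}\gamma\Big)^{1/2}.$$

*Proof* Let $h=f_{\mathbf z,\gamma}-f_\gamma$, so that $y-f_{\mathbf z,\gamma}=w-h$. At its minimizer, the functional in (1.1) has zero derivative in the direction $h$. That is, $P_m((w-h)h)=\gamma\langle f_{\mathbf z,\gamma},h\rangle_K$. Subtracting (3.1), we obtain

$$P_mh^2+\gamma\|h\|_K^2=\nu(wh).\tag{4.1}$$

The space $\mathcal H_K$ is separable, as $K$ is continuous and $X$ is compact. Fix any orthonormal basis $(e_k)$ and define $D,Q\geq0$ by

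$$D^2=\sum_k\nu(we_k)^2,\qquad Q^2=\sum_{k,l}\nu(e_ke_l)^2 .$$

By Parseval's identity, $\sum_ke_k(x)^2=K(x,x)\le\kappa^2$. So Lemma 3.1 applies to these two families with $F=\kappa|w|$ and $F=\kappa^2$, and gives

$$\mathbb ED^2\le2\kappa^2V(|w|),\qquad\mathbb EQ^2\le2\kappa^4V(1).\tag{4.2}$$

The expansion $h=\sum_kh_ke_k$ converges uniformly, and $\sum_kh_k^2=\|h\|_K^2$. By the Cauchy–Schwarz inequality,

$$|\nu(wh)|\le D\|h\|_K,\qquad|\nu(h^2)|\le Q\|h\|_K^2 .$$

Both terms on the left of (4.1) are nonnegative, so each is at most $D\|h\|_K$. This gives first $\|h\|_K\le D/\gamma$ and then $P_mh^2\le D^2/\gamma$. Hence

$$\|h\|_{\rho_X}^2=P_mh^2-\nu(h^2)\le\frac{D^2}\gamma\Big(1+\frac Q\gamma\Big).$$

Taking square roots and applying the Cauchy–Schwarz inequality once more,

$$\mathbb E\|h\|_{\rho_X}\le\Big(\frac{\mathbb ED^2}\gamma\Big)^{1/2}\Big(1+\frac{\mathbb EQ}\gamma\Big)^{1/2}.$$

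It remains to insert (4.2). □

*Proof of Theorem 2.2* By Lemma 3.2, (3.3) and $M\le C_0$,

$$\sqrt{2V(1)}\le4\sqrt{\frac{A_1}m},\qquad\sqrt{2V(|w|)}\le4C_0\big(1+\gamma^{(r-\frac12)\theta}\big)\sqrt{\frac{A_\theta}m}.$$

Proposition 4.1 therefore gives

$$\mathbb E\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le4\kappa C_0\big(1+\gamma^{(r-\frac12)\theta}\big)\sqrt{\frac{A_\theta}{m\gamma}}\,\Big(1+\frac{4\kappa^2\sqrt{A_1}}{\gamma\sqrt m}\Big)^{1/2}.$$

Since $\sqrt{1+4t}\le1+2t$ for $t\geq0$, the last factor is at most $(1+2\kappa^2)\big(1+\frac{\sqrt{A_1}}{\gamma\sqrt m}\big)$. Apply Markov's inequality and add the approximation error (3.2). □

*Proof of Theorem 2.3* The second bound of Lemma 3.2 and (3.3) give $\sqrt{2V(1)}\le4\sqrt{\Phi/m}$ and $\sqrt{2V(|w|)}\le4M\sqrt{\Phi/m}$. By Proposition 4.1 and the same bound on the square root,

$$\mathbb E\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le4\kappa M(1+2\kappa^2)\sqrt{\frac\Phi{m\gamma}}\,\Big(1+\frac{\sqrt\Phi}{\gamma\sqrt m}\Big).$$

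Again apply Markov's inequality and add (3.2). □

## 5 Learning rates

This section is not needed for the two theorems. The rates come from using Proposition 4.1 without weakening its square root.

*Proof of Corollary 2.4* Since $\alpha_i\le1$, the hypothesis implies that $A_1$ is bounded in $m$. So $V(1)=O(1/m)$. We claim that also $V(|w|)=O(1/m)$, uniformly in $0<\gamma\le1$. For $r\ge\frac12$ this follows from $|w|\le C_0$.

For $r<\frac12$, choose a version of $f_\rho$ with $|f_\rho|\le M$ and put $F=|f_\rho-f_\gamma|$. Lemma 3.3 gives $F\le C_0\gamma^{r-1/2}$ and $PF^2\le R^2\gamma^{2r}$. In Lemma 3.2 with $\theta=2r$ the powers of $\gamma$ cancel, leaving

$$V(F)\le\frac8mC_0^{4r}R^{2-4r}A_{2r}=O(1/m).$$

Since $|w|\le2M+F$, any $f$ with $|f|\le|w|$ is the sum of its truncation to $[-2M,2M]$ and a function dominated by $F$. Thus $V(|w|)\le8M^2V(1)+2V(F)$, which proves the claim.

Proposition 4.1 and (3.2) now yield

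$$\mathbb E\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\Big(\gamma^r+\frac1{\sqrt{m\gamma}}+\frac1{m^{3/4}\gamma}\Big).$$

For $\gamma=m^{-\tau}$ each of the three terms is at most $m^{-r\tau}$. □

## 6 Discussions

The mixing coefficients enter the argument only through Lemma 3.2. To treat another notion of dependence, it is enough to bound the variance of sample means of bounded real functions and to substitute the result into Proposition 4.1. For example, $\phi_i$ is often defined by conditioning on the past, whereas Definition 2.1 follows [15] and conditions on the future. Exchanging the roles of $U_i$ and $U_j$ in the proof of Lemma 3.2 shows that Theorem 2.3 holds under either convention.

For $r<\frac12$ and independent samples, leave-one-out analysis [17] gives the faster rate $O(m^{-r/(1+2r)})$. The present argument uses only the joint distributions of pairs of samples, and it does not reach that rate.
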